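\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\hth}{\widehat{\bs{\theta}}}
\newcommand{\tth}{\widetilde{\bs{\theta}}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bS}{\bs{S}}
\newcommand{\bP}{\bs{\Pi}}
\newcommand{\one}{\bs{1}_n}
\newcommand{\pET}{\bs{p}_{ET}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\law}{\overset{\mathcal{L}}{\underset{n\rightarrow\infty}{\longrightarrow}}}

\begin{document}

\title{\textbf{A short proof of the chi-squared limit of empirical
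phi-divergence test statistics under exponentially tilted empirical likelihood}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model defined by moment restrictions, a simple null hypothesis can be
tested by comparing reweightings of the sample through a phi-divergence.
\emph{Felipe et al. (2015)} obtained the chi-squared limit of two such families
of statistics, starting from an expansion of the exponentially tilted empirical
likelihood estimator due to \emph{Schennach (2007)}. We give a short proof that
needs neither that expansion nor the first-order conditions of the estimator.
The three weight vectors involved are asymptotically the vertices of a right
triangle, and both statistics measure the squared length of the same leg. Two
moments and one derivative of the estimating functions suffice.
\end{abstract}

\section{Introduction}

Consider independent copies $\bX_1,\dots,\bX_n$ of a random vector $\bX$, a
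parameter $\bth\in\Theta\subset\mathbb{R}^p$, and a vector $\bg(\bX,\bth)$ of
$r\geq p$ estimating functions whose expectation vanishes at the true value of
$\bth$. We are concerned with the test of
\begin{equation}
H_0:\bth=\bth_0\quad\text{vs.}\quad H_1:\bth\neq\bth_0, \label{H}
\end{equation}
so that $\E[\bg(\bX,\bth_0)]=\bs{0}_r$ under $H_0$.

Building on the empirical likelihood (EL) of Owen (1990), Qin and Lawless (1994)
showed that the EL ratio statistic for (\ref{H}) is asymptotically $\chi_p^2$.
Other divergences were considered by Baggerly (1998) and by Broniatowski and
Keziou (2012), and Pearson-type contrasts of weights by Ramalho and Smith
(2005). Balakrishnan et al. (2015) studied two families of empirical
$\phi$-divergence statistics, $T_n^\phi$ and $S_n^\phi$, based on the EL
estimator. Felipe, Mart\'{\i}n, Miranda and Pardo (2015) based them on the
exponentially tilted empirical likelihood (ETEL) estimator of Schennach (2007).
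Their main result (Theorem 2 of the arXiv version, whose numbering we follow) is
that both families are asymptotically $\chi_p^2$ under $H_0$.

The existing proof has two layers. The first is the asymptotic theory of the
ETEL estimator, developed by Schennach (2007) under the assumptions of Newey and
Smith (2004). There, after consistency has been established, first-order
conditions containing the derivative of an implicitly defined Lagrange
multiplier are reduced to a linear system of order $p+r$. In the second layer,
Felipe et al. (2015) solve this system, expand the divergence to second order in
two multipliers, compute three Hessian blocks and recombine the quadratic forms.
This gives the result for $S_n^\phi$, and $T_n^\phi$ calls for a second
calculation of the same kind.

The purpose of this paper is to replace both layers by one elementary argument
on the vector of weights. Near $\bth_0$ this vector is approximately an affine
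function of the sample moments, and every $\phi$-divergence is approximately a
squared Euclidean distance. Minimization is then an orthogonal projection, and
Pythagoras' theorem gives both limits at once. A finite-sample inequality
supplies the rate of the estimator. Neither the multiplier nor the ETEL
criterion is ever differentiated, and the only limit theorems for sums that
enter the proof are the ordinary law of large numbers and central limit theorem.

The individual tools have precedents. Duchi, Glynn and Namkoong (2021) and
Namkoong (2026) analyze empirical likelihood directly through the Euclidean
geometry of the weights. Our Lemma \ref{LemIneq} rests on an explicit form, for
the Kullback--Leibler divergence, of the bound in Lemma 13 of the former paper
(arXiv version), and is obtained from the classical comparison with the
Hellinger distance. Linear approximations of the weights are used by Ramalho and
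Smith (2005). Trapping the minimizer of a convex function in a ball is a
standard device (Hjort and Pollard (1993)). So is comparing an estimator with
the minimizer of an approximating quadratic; see Pakes and Pollard (1989) and,
for a recent use in EL, Gao et al. (2026). Our contribution is to combine these
tools into a self-contained proof for ETEL, where the weights minimize one
divergence, the estimator a second, and the statistic uses a third.

Section \ref{SecW} deals with the exponentially tilted weights, and Section
\ref{SecT} proves the theorem. Section \ref{SecL} discusses the requirement,
implicit in the original statement, that the estimator stay near $\bth_0$.
Section \ref{SecC} concludes, and one routine lemma is proved in the Appendix.

\section{Exponentially tilted weights\label{SecW}}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm
of a matrix, $\|\cdot\|_\infty$ is the maximum norm, and ``w.p.a.1'' means with
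probability approaching one. The symbols $o_p$ and $O_p$ always refer to
$\|\cdot\|$, \emph{also for vectors and matrices with $n$ rows}. We write $\one$
for the vector of $n$ ones and $\bs{u}=\one/n$. The exponential of a vector is
taken coordinatewise.

The exponentially tilted probability vector $\pET(\bth)$ has coordinates
\begin{equation}
p_{ET,i}(\bth)=\frac{\exp\{\bs{t}^T\bg(\bX_i,\bth)\}}
{\sum_{j=1}^n\exp\{\bs{t}^T\bg(\bX_j,\bth)\}},
\quad\text{where}\quad
\sum_{i=1}^n\exp\{\bs{t}^T\bg(\bX_i,\bth)\}\bg(\bX_i,\bth)=\bs{0}_r.
\label{ET}
\end{equation}
It does not depend on which solution $\bs{t}$ is taken: the exponents $x_i$ and
$x_i'$ given by two solutions satisfy $\sum_i(e^{x_i}-e^{x_i'})(x_i-x_i')=0$,
and hence coincide. The ETEL estimator is
\begin{equation}
\hth=\arg\min_{\bth\in\Theta}L_n(\bth),\qquad
L_n(\bth)=-\sum_{i=1}^n\log\left(np_{ET,i}(\bth)\right), \label{ETEL}
\end{equation}
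with $L_n(\bth)=+\infty$ if (\ref{ET}) has no solution.

Let $\bA(\bth)$ be the $n\times r$ matrix with rows
$n^{-1/2}\bg^T(\bX_i,\bth)$, and put
\[
\bz(\bth)=\bA^T(\bth)\one=\frac{1}{\sqrt n}\sum_{i=1}^n\bg(\bX_i,\bth),
\qquad\bA=\bA(\bth_0),\qquad\bZ=\bz(\bth_0).
\]
The first lemma says that the criterion controls the sample moments, whatever
the sample and the value of $\bth$.

\begin{lemma}
\label{LemIneq}Whenever $\pET(\bth)$ exists, $L_n(\bth)\geq0$ and
\[
\|\bz(\bth)\|\leq\|\bA(\bth)\|\left(2\sqrt{L_n(\bth)}+L_n(\bth)\right).
\]
\end{lemma}

\begin{proof}
Let $d_i=\sqrt{np_{ET,i}(\bth)}-1$. The numbers $np_{ET,i}(\bth)-1=2d_i+d_i^2$
add up to zero, so
\[
\|\bs{d}\|^2=-2\sum_{i=1}^nd_i\leq-2\sum_{i=1}^n\log(1+d_i)=L_n(\bth).
\]
It remains to note that $\bz(\bth)=\bA^T(\bth)(\one-n\pET(\bth))$ by (\ref{ET}),
and that $\|\one-n\pET(\bth)\|\leq2\|\bs{d}\|+\|\bs{d}\|^2$.
\end{proof}

For the asymptotic results, let
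$\bs{G}_{\bX}(\bth)=\partial\bg(\bX,\bth)/\partial\bth^T$,
$\bS_{11}=\E[\bg(\bX,\bth_0)\bg^T(\bX,\bth_0)]$ and
$\bS_{12}=\E[\bs{G}_{\bX}(\bth_0)]$.

\begin{condition}
\label{RC}The set $\Theta$ contains a neighborhood of $\bth_0$, and:\newline
i) $\bS_{11}$ is positive definite and $\bS_{12}$ has rank $p$;\newline
ii) on that neighborhood, $\|\bg(\bX,\bth)\|^2$ is dominated by an integrable
function of $\bX$;\newline
iii) on that neighborhood, $\bs{G}_{\bX}(\bth)$ is continuous in $\bth$ and its
norm is dominated by an integrable function of $\bX$.
\end{condition}

This is weaker than Condition 1 of Felipe et al. (2015), which has the third
power in ii) and also asks for continuous, dominated second derivatives.
Replacing $\bg$ by $\bS_{11}^{-1/2}\bg$ preserves Condition \ref{RC} and does
not change $\pET(\bth)$. We therefore \emph{assume from now on that}
$\bS_{11}=\bs{I}_r$.

The next lemma collects standard facts on sample averages. It does not involve
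the weights, and its proof is in the Appendix.

\begin{lemma}
\label{LemLLN}Under Condition \ref{RC} and $H_0$:\newline
a) $\bZ\law\mathcal{N}(\bs{0}_r,\bs{I}_r)$, $\bA^T\bA=\bs{I}_r+o_p(1)$, and the
largest norm $m_n$ of a row of $\bA$ is $o_p(1)$.\newline
b) If $\bth_n=\bth_0+n^{-1/2}\bh_n$ with a random $\bh_n=O_p(1)$, then
$\bA(\bth_n)=\bA+o_p(1)$ and $\bz(\bth_n)=\bZ+\bS_{12}\bh_n+o_p(1)$.\newline
c) There are a fixed closed ball $B\subset\Theta$ centered at $\bth_0$ and a
constant $c>0$ such that $\sup_{\bth\in B}\|\bA(\bth)\|=O_p(1)$ and, w.p.a.1,
$\|\bz(\bth)-\bZ\|\geq c\sqrt n\|\bth-\bth_0\|$ for all $\bth\in B$.
\end{lemma}

We can now linearize the whole vector of weights.

\begin{lemma}
\label{LemW}Under Condition \ref{RC} and $H_0$, let
$\bth_n=\bth_0+n^{-1/2}\bh_n$ with a random $\bh_n=O_p(1)$. Then $\pET(\bth_n)$
exists w.p.a.1, and
\[
n\pET(\bth_n)=\one-\bA(\bZ+\bS_{12}\bh_n)+o_p(1).
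\]
\end{lemma}

\begin{proof}
Write $\bA_n=\bA(\bth_n)$ and $\bz_n=\bz(\bth_n)=O_p(1)$. In terms of
$\bs{s}=\sqrt n\,\bs{t}$, the equation in (\ref{ET}) is
$\nabla f(\bs{s})=\bs{0}_r$, where $f(\bs{s})=\one^T\exp(\bA_n\bs{s})$.
Uniformly on the ball $C=\{\bs{s}:\|\bs{s}+\bz_n\|\leq1\}$, Lemma \ref{LemLLN}
gives $\bA_n\bs{s}=\bA\bs{s}+o_p(1)$, and hence $\|\bA_n\bs{s}\|=O_p(1)$ and
$\|\bA_n\bs{s}\|_\infty\leq m_n\|\bs{s}\|+o_p(1)=o_p(1)$. Since
$|e^x-1-x|\leq x^2$ for $|x|\leq1$, w.p.a.1 the vector
$\exp(\bA_n\bs{s})-\one-\bA_n\bs{s}$ has norm at most
$\|\bA_n\bs{s}\|_\infty\|\bA_n\bs{s}\|$. Thus, uniformly on $C$,
\begin{equation}
\exp(\bA_n\bs{s})=\one+\bA\bs{s}+o_p(1),\qquad
\nabla f(\bs{s})=\bA_n^T\exp(\bA_n\bs{s})=\bz_n+\bs{s}+o_p(1). \label{lin}
\end{equation}
The outward normal derivative of $f$ on the boundary of $C$ is therefore
uniformly $1+o_p(1)$. So, w.p.a.1, the minimum of $f$ over $C$ is attained at an
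interior point $\bs{s}_n$, where $\nabla f(\bs{s}_n)=\bs{0}_r$. This proves
existence, and (\ref{lin}) yields $\bs{s}_n=-\bz_n+o_p(1)$ and
\[
\bs{v}:=\exp(\bA_n\bs{s}_n)=\one-\bA\bz_n+o_p(1).
\]
By the Cauchy--Schwarz inequality, the mean of the coordinates of $\bs{v}$ is
$\bar v=1-n^{-1}\bZ^T\bz_n+o_p(n^{-1/2})=1+o_p(n^{-1/2})$. As
$\|\bs{v}\|=O_p(n^{1/2})$, we get $n\pET(\bth_n)=\bs{v}/\bar v=\bs{v}+o_p(1)$,
and Lemma \ref{LemLLN} b) completes the proof.
\end{proof}

\section{Null distribution of the empirical phi-divergence test
statistics\label{SecT}}

Let $\Phi$ be the class of convex functions $\phi$ on $(0,\infty)$ with
$\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. For probability vectors with positive
coordinates, put $D_\phi(\bs{p},\bs{q})=\sum_{i=1}^nq_i\phi(p_i/q_i)$. The
requirement $\phi'(1)=0$ is only a normalization, because adding a multiple of
$x-1$ to $\phi$ does not change $D_\phi$. The two families of statistics are
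\begin{align*}
T_n^\phi(\hth,\bth_0)&=\frac{2n}{\phi''(1)}
\left(D_\phi(\bs{u},\pET(\bth_0))-D_\phi(\bs{u},\pET(\hth))\right),\\
S_n^\phi(\hth,\bth_0)&=\frac{2n}{\phi''(1)}D_\phi(\pET(\hth),\pET(\bth_0)).
\end{align*}
The ETEL criterion is of the same form, since
$L_n(\bth)=nD_{\phi_0}(\bs{u},\pET(\bth))$ with $\phi_0(x)=x\log x-x+1$ and
$\phi_0''(1)=1$. One lemma therefore serves for the criterion and for both
statistics.

\begin{lemma}
\label{LemD}Under Condition \ref{RC} and $H_0$, let $\bs{p}$ and $\bs{q}$ be
random probability vectors with $n\bs{p}=\one-\bA\bs{a}_n+o_p(1)$ and
$n\bs{q}=\one-\bA\bs{b}_n+o_p(1)$, where $\bs{a}_n,\bs{b}_n=O_p(1)$. Then, for
every $\phi\in\Phi$,
\[
\frac{2n}{\phi''(1)}D_\phi(\bs{p},\bs{q})=\|\bs{a}_n-\bs{b}_n\|^2+o_p(1).
\]
\end{lemma}

\begin{proof}
Since $m_n=o_p(1)$, both $np_i$ and $nq_i$ are $1+o_p(1)$ uniformly in $i$. As
$\phi(x)=\frac12\phi''(1)(x-1)^2(1+o(1))$ when $x\rightarrow1$,
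\[
\frac{2n}{\phi''(1)}D_\phi(\bs{p},\bs{q})
=(1+o_p(1))\sum_{i=1}^n\frac{(np_i-nq_i)^2}{nq_i}
=(1+o_p(1))\|n\bs{p}-n\bs{q}\|^2.
\]
Now use $n\bs{p}-n\bs{q}=\bA(\bs{b}_n-\bs{a}_n)+o_p(1)$ and
$\bA^T\bA=\bs{I}_r+o_p(1)$.
\end{proof}

We come to Theorem 2 of Felipe et al. (2015). Its regularity conditions say
nothing about values of $\bth$ far from $\bth_0$, and that paper takes the
$\sqrt n$-consistency of $\hth$ as given, through its formula (17). We ask only
that $\hth$ fall w.p.a.1 in the fixed ball $B$ of Lemma \ref{LemLLN}, as every
consistent estimator does. Section \ref{SecL} shows that this is automatic in
the usual settings, and that it cannot simply be omitted.

\begin{theorem}
\label{Th}Under Condition \ref{RC} and $H_0$, if $\hth\in B$ w.p.a.1, then for
every $\phi\in\Phi$
\[
T_n^\phi(\hth,\bth_0)\law\chi_p^2\qquad\text{and}\qquad
S_n^\phi(\hth,\bth_0)\law\chi_p^2.
\]
\end{theorem}

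\begin{proof}
Let $\bP$ be the orthogonal projection of $\mathbb{R}^r$ onto the column space
of $\bS_{12}$. For any random $\bh_n=O_p(1)$, Lemmas \ref{LemW} and \ref{LemD}
and Pythagoras' theorem give
\begin{align}
2L_n(\bth_0+n^{-1/2}\bh_n)&=\|\bZ+\bS_{12}\bh_n\|^2+o_p(1)\nonumber\\
&=\|\bZ-\bP\bZ\|^2+\|\bP\bZ+\bS_{12}\bh_n\|^2+o_p(1). \label{quad}
\end{align}
Define $\widetilde{\bh}=O_p(1)$ by $\bS_{12}\widetilde{\bh}=-\bP\bZ$. The point
$\tth=\bth_0+n^{-1/2}\widetilde{\bh}$ lies in $\Theta$ w.p.a.1, and then
\begin{equation}
2L_n(\hth)\leq2L_n(\tth)=\|\bZ-\bP\bZ\|^2+o_p(1). \label{comp}
\end{equation}
In particular $L_n(\hth)=O_p(1)$. Since $\hth\in B$ w.p.a.1, Lemmas
\ref{LemIneq} and \ref{LemLLN} c) give first $\bz(\hth)=O_p(1)$ and then
$\widehat{\bh}:=\sqrt n(\hth-\bth_0)=O_p(1)$. Hence (\ref{quad}) applies to
$\widehat{\bh}$, and comparing it with (\ref{comp}) we obtain
\begin{equation}
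\bP\bZ+\bS_{12}\widehat{\bh}=o_p(1). \label{proj}
\end{equation}
By Lemma \ref{LemW}, the vectors $n\bs{u}$, $n\pET(\bth_0)$ and $n\pET(\hth)$
are thus of the form $\one-\bA\bs{a}_n+o_p(1)$, with $\bs{a}_n$ equal to
\[
\bs{0}_r,\qquad\bZ\qquad\text{and}\qquad\bZ-\bP\bZ,
\]
respectively. These are the vertices of a right triangle, and Lemma \ref{LemD}
gives
\begin{align*}
T_n^\phi(\hth,\bth_0)&=\|\bZ\|^2-\|\bZ-\bP\bZ\|^2+o_p(1)=\|\bP\bZ\|^2+o_p(1),\\
S_n^\phi(\hth,\bth_0)&=\|(\bZ-\bP\bZ)-\bZ\|^2+o_p(1)=\|\bP\bZ\|^2+o_p(1).
\end{align*}
Finally, $\|\bP\bZ\|^2\law\chi_p^2$, because $\bZ$ is asymptotically standard
normal and $\bP$ is a fixed orthogonal projection of rank $p$.
\end{proof}

\begin{remark}
The expansion of the estimator, which is the starting point of the earlier
proof, is here a by-product. Before the normalization $\bS_{11}=\bs{I}_r$,
formula (\ref{proj}) reads
\[
\sqrt n(\hth-\bth_0)=-\left(\bS_{12}^T\bS_{11}^{-1}\bS_{12}\right)^{-1}
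\bS_{12}^T\bS_{11}^{-1}\frac{1}{\sqrt n}\sum_{i=1}^n\bg(\bX_i,\bth_0)+o_p(1).
\]
Note also that the definition of $\hth$ was used only in (\ref{comp}). The
minimum in (\ref{ETEL}) therefore need not be attained: it is enough to reach
the infimum up to $o_p(1)$.
\end{remark}

\section{Localization of the estimator\label{SecL}}

There are two customary ways of keeping the estimator near $\bth_0$. Qin and
Lawless (1994), from whom Felipe et al. (2015) take their regularity conditions,
optimize over the ball $\|\bth-\bth_0\|\leq n^{-1/3}$. Schennach (2007,
Assumption 1) optimizes globally, under assumptions that imply those of part b)
below. Both are covered, with no appeal to a known consistency result.

\begin{corollary}
Under Condition \ref{RC} and $H_0$, both statistics are asymptotically
$\chi_p^2$ in each of the following cases:\newline
a) $\hth$ minimizes $L_n$ over $B$, or over the ball
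$\|\bth-\bth_0\|\leq n^{-1/3}$;\newline
b) $\hth$ minimizes $L_n$ over $\Theta$, where $\Theta$ is compact,
$\bg(\bX,\cdot)$ is continuous at each $\bth\in\Theta$ with probability one,
$\E[\sup_{\bth\in\Theta}\|\bg(\bX,\bth)\|^2]<\infty$, and $\bth_0$ is the only
zero of $\E[\bg(\bX,\bth)]$.
\end{corollary}

\begin{proof}
a) For large $n$ either ball is contained in $B$, and it contains $\tth$
w.p.a.1. So the proof of Theorem \ref{Th} applies unchanged.

b) We have $\sup_{\bth\in\Theta}\|\bA(\bth)\|=O_p(1)$, and
$L_n(\hth)\leq L_n(\bth_0)=O_p(1)$ by (\ref{quad}). Hence $\bz(\hth)=O_p(1)$ by
Lemma \ref{LemIneq}. Under the stated compactness, continuity and domination,
the uniform law of large numbers (Newey and McFadden (1994), Lemma 2.4) says
that $\E[\bg(\bX,\bth)]$ is continuous and that $n^{-1/2}\bz(\bth)$ converges to
it in probability, uniformly on $\Theta$. The limit is bounded away from zero
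outside $B$, so $\hth\in B$ w.p.a.1.
\end{proof}

\begin{remark}
For a global minimizer, local conditions alone are not sufficient, even if
$\bth_0$ is the only zero of $\E[\bg(\bX,\bth)]$. Take $p=1$, $r=2$,
$\Theta=\mathbb{R}$, $\theta_0=0$, $\bX$ uniform on $\{-1,1\}^2$ and
$\bg(\bX,\theta)=\bX-\bs{\gamma}(\theta)$. Here $\bs{\gamma}$ is a smooth plane
curve that equals $(\theta,0)^T$ for $\theta\leq1$ and afterwards avoids the
origin, with $\bs{\gamma}(2),\bs{\gamma}(3),\dots$ running through all nonzero
points with rational coordinates. All four parts of Condition 1 of Felipe et al.
(2015) hold. The sample mean always lies on the curve, so $\min L_n=0$ and
$\pET(\widehat\theta)=\bs{u}$. By Lemmas \ref{LemW} and \ref{LemD}, both
statistics equal $\|\bZ\|^2+o_p(1)$, whose limit is $\chi_2^2$ rather than
$\chi_1^2$. Some localization of the estimator is therefore a necessary part of
the original statement too.
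\end{remark}

\section{Conclusion\label{SecC}}

The null distribution of both families of empirical $\phi$-divergence test
statistics follows from three facts: the ETEL criterion bounds the sample
moments, the tilted weights are asymptotically affine in those moments, and
$\phi$-divergences between such weights are asymptotically squared distances.
The second derivatives and third moments of $\bg$ assumed by Felipe et al.
(2015) play no role. The argument also explains why the limit does not depend on
$\phi$ or on the family: $S_n^\phi$ measures the squared length of one leg of a
right triangle directly, while $T_n^\phi$ obtains it from the hypotenuse and the
other leg. Fixed alternatives and misspecified models, where the weights are no
longer close to uniform, have not been considered here.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{LemLLN}]
The first two claims of a) are the central limit theorem and the law of large
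numbers. For the third (cf. Owen (1990)), let $Y=\|\bg(\bX,\bth_0)\|$. For every
$\eta>0$,
\[
P(m_n>\eta)\leq nP(Y>\eta\sqrt n)\leq\eta^{-2}\E[Y^2I(Y>\eta\sqrt n)]
\rightarrow0.
\]
For b) and c), take $\delta>0$ so small that the ball
$\|\bth-\bth_0\|\leq\delta$ lies in the neighborhood of Condition \ref{RC}, and
put
\begin{align*}
\omega_\delta(\bX)&=\sup_{\|\bth-\bth_0\|\leq\delta}
\left(\|\bg(\bX,\bth)-\bg(\bX,\bth_0)\|^2
+\|\bs{G}_{\bX}(\bth)-\bs{G}_{\bX}(\bth_0)\|\right),\\
\varepsilon_n(\delta)&=\frac1n\sum_{i=1}^n\omega_\delta(\bX_i)
+\Big\|\frac1n\sum_{i=1}^n\bs{G}_{\bX_i}(\bth_0)-\bS_{12}\Big\|.
\end{align*}
By the law of large numbers,
$\varepsilon_n(\delta)=\E[\omega_\delta(\bX)]+o_p(1)$. By dominated
convergence, $\E[\omega_\delta(\bX)]\rightarrow0$ as $\delta\rightarrow0$. For
every $\bth=\bth_0+n^{-1/2}\bh$ in the ball,
\[
\|\bA(\bth)-\bA\|^2\leq\varepsilon_n(\delta),\qquad
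\|\bz(\bth)-\bZ-\bS_{12}\bh\|\leq\varepsilon_n(\delta)\|\bh\|,
\]
where the second bound comes from integrating $\bs{G}_{\bX_i}$ along the segment
from $\bth_0$ to $\bth$. Part b) follows, because $\bth_n$ lies in the ball
w.p.a.1 and $\delta$ is arbitrarily small. For c), let $2c>0$ be the smallest
singular value of $\bS_{12}$, and let $B$ be a ball whose radius $\delta$
satisfies $\E[\omega_\delta(\bX)]<c$. Then $\varepsilon_n(\delta)<c$ w.p.a.1,
and on this event $\|\bA(\bth)\|\leq\|\bA\|+\sqrt c$ and
$\|\bz(\bth)-\bZ\|\geq2c\|\bh\|-c\|\bh\|=c\sqrt n\|\bth-\bth_0\|$ throughout
$B$.
\end{proof}

\end{document}
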